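# Tight Test-Time Scaling for Beam Search over a Finite Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model can only be sampled, beam search ranks prefixes by empirical token frequencies. He et al. (2026) proved that this procedure can need $\Omega(C^2)$ samples per prefix, where $C$ is the token-level coverage, even if the optimal prefix beats every competitor by a factor $e^{\kappa t}$ at depth $t$. We show that the true cost is governed by the vocabulary size $V$ and the beam width $b$. We first compute the worst-case sequence-level coverage $G$ allowed by their assumptions. It does not depend on the horizon, and for fixed $C,\kappa$ it is $\Theta(V^\rho)$ with $\rho=(\log C)/\kappa$. We then prove that the worst-case sample complexity of vanilla beam search is
$$\widetilde\Theta\big(\min\{bV,\ G/b\}\big)$$
per prefix, for all widths from $\mathrm{poly}(C,1/\kappa,\log V)$ up to $G/V$, with hidden factors of the same polynomial order. Widening the beam therefore first raises the number of samples that each prefix needs. At the worst width, the budget per step equals that of Best-of-$N$. The effect persists with two tokens, where the worst width needs $\exp((\pi^2/24+o(1))/\kappa)$ samples. Finally, we analyze the implementable confidence filter of He et al. It removes the polynomial dependence on the width, but can still need $\Omega(V^{\rho/(\rho+1)})$ samples.

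## 1 Introduction

Test-time methods spend extra computation to get better answers from a fixed language model. Best-of-$N$ and Best-of-Majority sample complete responses, and their guarantees depend on how likely the model is to produce a good response in one attempt (Huang et al., 2025; Di et al., 2025). Beam search works one token at a time, so one may hope that it pays only for the difficulty of individual tokens.

He et al. (2026) made this hope precise under sampling access and a likelihood gap called *prefix competitiveness*. Their algorithm, CF-Beam, discards tokens of low empirical frequency and needs a number of samples nearly linear in the token-level coverage $C$. Its threshold uses the unknown probability of the optimal token.

Much less is known about the two algorithms in their paper that need no such oracle. For unfiltered beam search, they prove an $\Omega(C^2)$ lower bound when the vocabulary is much larger than $C^4$, with no upper bound. For Empirical CF-Beam, they give only experiments. This leaves two questions.

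1. *How many samples does beam search need on a given vocabulary, and how does the answer change with the width?*
2. *Without an oracle threshold, how much of the advantage over Best-of-$N$ remains?*

The difficulty is that the width acts in two directions. A token drawn once has frequency $1/N$, however improbable it is. A wider beam is more likely to shelter such an overestimated token. It also takes more overestimated prefixes to push the optimal one out of a wider beam. We quantify both effects and give an instance that attains the resulting bound.

- **A ceiling on coverage.** The largest sequence-level coverage compatible with the assumptions is an explicit convergent product $G$ (Proposition 1). On a fixed vocabulary, the number of rollouts needed by Best-of-$N$ is bounded in the horizon.
- **Matching bounds for Vanilla-Beam.** The sample complexity is $\widetilde\Theta(\min\{bV,G/b\})$ over the range of widths stated above (Theorems 1 and 2). Its maximum over all widths is $\widetilde\Theta(\sqrt{VG})$.
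- **Binary vocabularies.** With $V=2$ and $C<2$, Vanilla-Beam can need a number of samples exponential in $1/\kappa$. We find the constant in the exponent (Corollary 2).
- **Empirical filtering.** Empirical CF-Beam succeeds with nearly linearly many samples in $V$. Both it and Vanilla-Beam can need $\Omega(V^{\rho/(\rho+1)})$ samples already at width two (Theorem 3).

## 2 Preliminaries

**Problem setting.** Fix a prompt and suppress it from the notation. Responses have $L$ tokens from a vocabulary of size $V\ge2$. We view prefixes as nodes of a tree. The *mass* $P(s)$ is the probability that the reference policy generates the prefix $s$, and $P(a\mid s)$ is its next-token law. One query draws one token from $P(\cdot\mid s)$.

The optimal response is $y^\star$. Its prefixes are $s_t^\star$, and $p_t=P(s_t^\star)$. Every other prefix is a *competitor*. Logarithms are natural, and $\ell=\log(eV)$.

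**Goal and evaluation.** A beam search *fails* if $y^\star$ is absent from its final beam. The failure probability is the search error of He et al. It equals the regret when the true reward and the reward model are both $\mathbf 1\{y=y^\star\}$. Our lower bounds therefore hold with a perfect reward model.

**Coverage coefficients.** The token-level coverage at depth $t$ is $C_t^\star=p_{t-1}/p_t$. The sequence-level coverage is $\overline C=1/p_L$.

## 3 Algorithms

**Vanilla-Beam.** The initial beam $\mathcal B_0$ contains the empty prefix. At depth $t$, the algorithm draws $N$ tokens at each $s\in\mathcal B_{t-1}$ and records their frequencies $\hat P(a\mid s)$. Each child drawn at least once is a *candidate*. Its *score* $\hat P(sa)$ is the product of the frequencies along its path. The beam $\mathcal B_t$ consists of the $b$ best candidates, or all candidates if there are fewer. Our results hold for every tie-breaking rule.

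**Empirical CF-Beam.** This variant has a parameter $\gamma\in[0,1]$. A drawn child is a candidate only if
$$\hat P(a\mid s)\ge\gamma\max_{a'}\hat P(a'\mid s).$$
Taking $\gamma=0$ recovers Vanilla-Beam. The main experiments of He et al. use $\gamma=0.3$.

As in their analysis, we imagine an independent histogram drawn in advance at every node. Then $\hat P$ is defined on the whole tree, $\mathbb E\hat P(s)=P(s)$, and the score of a node is the sum of its children's scores. We write $\hat p_t=\hat P(s_t^\star)$.

Pruning by itself already acts as a weak filter. The next lemma holds for every policy and every outcome of the sampling.

**Lemma 1 (Implicit filtering).** *In Vanilla-Beam, let $s$ be a depth-$t$ candidate whose score is at least $\lambda\in(0,1]$ times the best candidate score at that depth. Then every token of $s$ has frequency at least $\lambda/(bVt)$.*

The proof, in Appendix B, also applies to exact probabilities. Hence every token of the top output of ordinary fixed-length beam search has surprisal at most $\log(bVL)$.

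## 4 Sample Complexity Analysis

### 4.1 Technical Assumptions

An *instance* is a policy and a response $y^\star$ that satisfy the following two conditions. The second is Assumption 3 of He et al.

**Assumption 1 (Token-level coverage).** $C_t^\star\le C$ for every $t\le L$.

**Assumption 2 (Prefix competitiveness).** Every competitor $s$ of depth $t$ has $P(s)\le e^{-\kappa t}p_t$.

Throughout, the parameters satisfy
$$0<\kappa\le\tfrac13,\qquad \tfrac32\le C\le e^{-\kappa}V. \tag{1}$$
The upper limit on $C$ is mild, since Assumption 2 forces $C_t^\star\le V$. Define
$$g_t=\min\{C,\ 1+(V-1)e^{-\kappa t}\},\qquad G_t=\prod_{i=1}^tg_i,\qquad G=\prod_{i=1}^\infty g_i,\qquad \rho=\frac{\log C}{\kappa}>1.$$

**Proposition 1 (Largest sequence-level coverage).** *The maximum of $\overline C$ over instances of horizon $L$ is exactly $G_L$. Moreover, $\log G\le(\frac12\log^2V+2)/\kappa$. For fixed $C$ and $\kappa$, $G=\Theta(V^\rho)$ as $V\to\infty$.*

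The proof is in Appendix A. Almost all of the product $G$ comes from the first
$$T=\lceil\kappa^{-1}\log(4V/\kappa)\rceil$$
depths, which is why our bounds do not involve $L$.

**Definition 1 (Sample complexity).** $N^\star(b)$ is the least $N_0$ such that, for all $N\ge N_0$, Vanilla-Beam of width $b$ fails with probability less than $1/2$ on every instance of every horizon.

The notation $\widetilde O$ and $\widetilde\Theta$ hides fixed powers of $C$, $1/\kappa$ and $\ell$.

### 4.2 Upper Bound

For $\delta\in(0,1)$, put $H=12\kappa^{-2}\log(2bVT/\delta)$.

**Theorem 1 (Upper bound for Vanilla-Beam).** *Let $b\ge1$ and suppose that*
$$N\ge\frac{64V\ell}{\kappa^3\delta}\qquad\text{and}\qquad N\ge\min\Big\{2bVTH,\ \frac{128\,G\ell^2}{\kappa^4b\,\delta}\Big\}.$$
*Then Vanilla-Beam fails with probability at most $\delta$ on every instance.*

**Proof sketch.** The first condition keeps $\hat p_t$ close to $p_t$ at all depths. Suppose $N\ge2bVTH$. By Lemma 1, up to depth $T$ the leading candidate uses only tokens drawn at least $H$ times. Such tokens are barely overestimated, so the leader must be the optimal prefix. After depth $T$, that prefix loses too little score to be overtaken.

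For the other term, discarding $s_t^\star$ takes $b$ overestimated competitors. Together they force a large $\chi^2$ divergence between $\hat P$ and $P$ at depth $t$, whose expectation is only about $tV/N$. Appendix B gives the details.

### 4.3 Lower Bound

Our main result is that neither term can be improved.

**Theorem 2 (Lower bound for Vanilla-Beam).** *There is an absolute constant $\alpha$ such that the following holds with $K=(C/\kappa)^\alpha$. Suppose that*
$$L\ge K\ell,\qquad b\ge K\ell^2,\qquad 1\le N\le\frac1K\min\Big\{bV,\ \frac{G}{b\ell}\Big\}.$$
*Then there is an instance of horizon $L$ on which Vanilla-Beam fails with probability at least $1/2$.*

**Proof sketch.** Near the root we plant very rare tokens, called *seeds*. One of them is drawn and receives a score of order $1/N$.

The seed must stay in the beam while nearly all of the probability mass is broken into pieces lighter than the optimal prefix. We hold that mass in fewer than $b$ nodes until their masses reach order $1/b$. Each such node then spreads its mass over the whole vocabulary in a single step. The pieces have mass of order $1/(bV)$, so they pass below the seed without displacing it when $N\ll bV$.

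Meanwhile $p_t$ falls to order $1/G$. If $N\ll G/b$, the seed has enough score to split into $b$ descendants that all beat the optimal prefix. Appendix C gives the construction and proof.

**Corollary 1 (Sample complexity).** *For $K\ell^2\le b\le G/V$,*
$$N^\star(b)=\widetilde\Theta\big(\min\{bV,\ G/b\}\big).$$
*Over all widths, $\max_{b\ge1}N^\star(b)=\widetilde\Theta(\sqrt{VG})$.*

For example, fix $C$ and $\kappa$, and take $b=\lceil V^\beta\rceil$ with $0<\beta<\rho-1$. Then
$$N^\star(b)=V^{\min\{1+\beta,\ \rho-\beta\}+o(1)}.$$
The exponent rises from $1$ to $(\rho+1)/2$ and falls back to $1$. Thus a sample large enough to learn each next-token law in total variation can be far too small for beam search.

**Corollary 2 (Binary vocabulary).** *Let $V=2$ and $C=2e^{-\kappa}$. As $\kappa\to0$,*
$$G=\exp\Big(\frac{\pi^2/12+o(1)}{\kappa}\Big),\qquad \max_{b\ge1}N^\star(b)=\exp\Big(\frac{\pi^2/24+o(1)}{\kappa}\Big).$$

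Both corollaries are proved in Appendix D.

### 4.4 Comparison with Other Test-time Methods

With a perfect reward model, $n$ independent rollouts find $y^\star$ with probability $1-(1-1/\overline C)^n$. By Proposition 1, Best-of-$N$ needs $\Theta(G)$ rollouts in the worst case, which is $\Theta(G)$ queries per step. The exponential growth in $L$ discussed by He et al. therefore requires, for fixed $\kappa$, a vocabulary that grows with $L$.

Beam search has a budget of $bN$ queries per step. In the range of Corollary 1, the budget that Vanilla-Beam needs is
$$bN^\star(b)=\widetilde\Theta\big(\min\{b^2V,\ G\}\big).$$
It grows quadratically in the width until it meets the cost of Best-of-$N$ at $b\approx\sqrt{G/V}$. It then stays at that level.

By contrast, Corollary 2 of He et al. shows that the oracle threshold $1/(2C_t^\star)$ needs only $O(C\kappa^{-2}\log(eLC/\delta))$ samples per prefix at any width. The instances behind our Corollary 2 have horizon polynomial in $1/\kappa$. On them, filtering reduces the sample complexity from exponential to polynomial in $1/\kappa$.

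### 4.5 Extension to Empirical Filtering and Narrow Beams

**Theorem 3 (Empirical CF-Beam).**

*(i) Let $\gamma\in(0,1]$ and $N\ge\max\{64V\ell/(\kappa^3\delta),\ VH/\gamma\}$. Then Empirical CF-Beam fails with probability at most $\delta$ on every instance.*

*(ii) Let $\gamma\in[0,1/3]$ and $b\ge2$, and suppose that*
$$100\,b\log(2b)\le N\le\frac{V^{\rho/(\rho+1)}}{330\,b}.$$
*Then there is an instance on which it fails with probability at least $0.9$.*

The proof is in Appendix E. Part (i) depends on the width only through $\log b$. Part (ii) shows that the vocabulary-free guarantee of the oracle threshold does not carry over to the empirical one.

Part (ii) also covers Vanilla-Beam. In the regime $C\ge50$ of the earlier lower bound, (1) gives $\rho/(\rho+1)>0.92$. At width two, the threshold $C^2/16$ of He et al. thus improves to $V^{0.92}/660$.

## 5 Related Works

The closest work is He et al. (2026), from which we take the model, the algorithms and the pre-drawn histograms. Their two-step lower bound introduced the idea that a rare token receives frequency $1/N$ and later branches to fill the beam. Theorem 3(ii) extends that idea by delaying the branching. Theorem 2 also has to protect the rare token when $N$ is far larger than $V$, which requires controlling the rest of the tree.

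Koehn and Knowles (2017) reported that wide beams can hurt translation quality. Cohen and Beck (2019) traced this empirically to early unlikely tokens followed by likely continuations. Dalal et al. (2026) derive a maximum useful width from a one-step model with Gaussian score noise, and Joo and Klabjan (2026) study how search amplifies verifier outliers. In our setting the scores form a probability measure. This constraint produces both branches of Corollary 1.

Meister et al. (2020) argued that beam search favors evenly distributed surprisal. Lemma 1 gives a worst-case bound in that direction. Adar (2025) and Price et al. (2026) analyze empirical next-token estimates for distribution simulation and distance estimation. The one-step $\chi^2$ identity in Appendix B is classical and also appears in Price et al.

## 6 Conclusion and Limitations

Under prefix competitiveness, the sample complexity of vanilla beam search rises and then falls with the width, with a peak of $\widetilde\Theta(\sqrt{VG})$. Empirical filtering removes the peak, but a polynomial dependence on the vocabulary remains.

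The lower bounds concern these algorithms rather than all decoders, and the hard instances depend on $b$ and $N$. The constant $\alpha$ is large, so Theorem 2 is an asymptotic statement. For constant $b\ge2$, we locate the exponent of $V$ only between $\rho/(\rho+1)$ and $1$. Our bounds also do not match for $b\gg G/V$.

## Appendix A. Proof of Proposition 1

Throughout the appendices, $\xi_t=(V-1)e^{-\kappa t}$, and $c_t=e^{-\kappa t}p_t$ is the cap in Assumption 2. From (1) and the definition of $T$,
$$e^\kappa\le C,\qquad e^{2\kappa}\le2,\qquad g_1=C,\qquad \frac{4V}{\kappa}\le e^{\kappa T}\le\frac{12(V-1)}{\kappa}. \tag{2}$$

**Lemma 2.** *For every $t\ge1$:*

*(a) $G/G_t\le\exp(\xi_t/\kappa)$. In particular, $G\le e^{1/4}G_T$.*

*(b) $\xi_tG_t\le e^\kappa G$.*

*(c) $(g_t-1)e^{\kappa t}\le e^\kappa C\,G_{t-1}$.*

*Proof.* For (a), use $\log g_i\le\xi_i$ and $\sum_{i>t}\xi_i=\xi_t/(e^\kappa-1)\le\xi_t/\kappa$.

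The ratio $(1+\xi_i)/(1+\xi_{i+1})$ is at most $e^\kappa\le C$ and at most $1+\xi_i$. It is therefore at most $g_i$. Telescoping gives
$$\frac{G}{G_t}\ge1+\xi_{t+1},\qquad G_{t-1}\ge\frac{1+\xi_1}{1+\xi_t}.$$
The first inequality proves (b). For (c), note that $g_t-1=\min\{C-1,\xi_t\}\le C\xi_t/(1+\xi_t)$. Hence
$$(g_t-1)e^{\kappa t}\le\frac{C(V-1)}{1+\xi_t}\le\frac{C(V-1)G_{t-1}}{1+\xi_1}\le e^\kappa C\,G_{t-1}.\qquad\square$$

*Proof of Proposition 1.* Summing over the children of $s_{t-1}^\star$ gives $p_{t-1}\le(1+\xi_t)p_t$. So $C_t^\star\le g_t$ and $\overline C\le G_L$.

For equality, give the optimal token probability $1/g_t$ and divide the remainder equally among the other tokens. Let every competitor continue uniformly. A sibling of $s_t^\star$ has mass $(g_t-1)p_t/(V-1)\le c_t$. In each later step its descendants' masses fall by a factor $V$, while the cap falls by at most $e^\kappa C\le V$. Thus both assumptions hold. We call this the *extremal instance*.

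Next, compare the sum $\sum_t\log(1+\xi_t)$ with an integral:
$$\log G\le\frac1\kappa\int_0^V\frac{\log(1+x)}x\,dx\le\frac{\frac12\log^2V+2}{\kappa}.$$
The last step uses $\log(1+x)\le x$ for $x\le1$ and $\log(1+x)\le\log x+1/x$ for $x\ge1$.

Finally, $g_t=C$ for $t\le t_0=\lfloor\kappa^{-1}\log\frac{V-1}{C-1}\rfloor$, and $\xi_{t_0}\le e^\kappa C$. For fixed $C$ and $\kappa$, Lemma 2(a) gives $G=\Theta(C^{t_0})=\Theta(V^\rho)$. $\square$

## Appendix B. Upper Bound: Proofs of Lemma 1 and Theorem 1

### B.1 Technical Lemmas

*Proof of Lemma 1.* Let $u$ and $ua$ be consecutive prefixes of $s$. Let $F$ consist of the descendants of $u$ that are either candidates discarded before depth $t$ or candidates at depth $t$. Then $|F|\le bVt$. The node $u$ was in the beam, and every child of a beam member with positive score is a candidate. Hence the scores in $F$ sum to $\hat P(u)$.

A member of $F$ discarded at depth $i<t$ scores no more than the depth-$i$ prefix of $s$, which was kept. Its score is therefore at most $\hat P(ua)$. A member of $F$ at depth $t$ scores at most $\hat P(s)/\lambda\le\hat P(ua)/\lambda$. It follows that $\hat P(u)\le bVt\,\hat P(ua)/\lambda$. $\square$

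We use two good events.

- $\mathcal E_0$: $|\hat p_t/p_t-1|\le\kappa/4$ for all $t\le L$.
- $\mathcal E_1$: at every expanded node $s$ of depth less than $T$, every token drawn at least $H$ times has $\hat P(a\mid s)\le e^{\kappa/2}P(a\mid s)$.

Call a candidate *reliable* if each of its tokens was drawn at least $H$ times.

**Lemma 3.** *Suppose $N\ge64V\ell/(\kappa^3\delta)$. For any $\gamma$, each of $\mathcal E_0$ and $\mathcal E_1$ has probability at least $1-\delta/2$. On their intersection:*

*(a) A reliable competitor of depth $t\le T$ scores less than $\hat p_t$. If $t=T$, it scores less than $\hat p_T/2$.*

*(b) If all competing candidates at depth $T$ score less than $\hat p_T/2$, then all competing candidates at any depth $t>T$ score less than $\hat p_t$.*

*Proof.* The ratio $\hat p_t/p_t$ is a mean-one martingale. Its second moment is
$$\prod_{i\le t}\Big(1+\frac{C_i^\star-1}{N}\Big)\le\exp\Big(\frac1N\sum_{i\ge1}\xi_i\Big)\le1+\frac{2V}{\kappa N}.$$
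The maximal inequality in Lemma 4 gives $\Pr(\mathcal E_0^c)\le32V/(\kappa^3N)\le\delta/2$.

For $\mathcal E_1$, condition on the history before a node is expanded. Let $X$ be the count of one token, and put $\nu=\max\{\mathbb EX,e^{-\kappa/2}H\}$. A violation implies $X\ge e^{\kappa/2}\nu$. By the Chernoff bound, this has probability at most
$$\exp\big(-(e^{\kappa/2}-1)^2e^{-\kappa/2}H/3\big)\le e^{-\kappa^2H/12}=\frac{\delta}{2bVT}.$$
Take a union bound over at most $bT$ expansions and $V$ tokens.

For (a), a reliable competitor scores at most $e^{\kappa t/2}c_t=e^{-\kappa t/2}p_t$. This is less than $(1-\kappa/4)p_t\le\hat p_t$. At depth $T$, (2) gives $e^{-\kappa T/2}\le24^{-1/2}$, whereas $\hat p_T/2\ge\frac{11}{24}p_T$.

For (b), Lemma 2(a) gives $p_t\ge e^{-1/4}p_T$. Hence $\hat p_t\ge\frac{11}{13}e^{-1/4}\hat p_T>\hat p_T/2$. A competing candidate that descends from a depth-$T$ competitor scores less than $\hat p_T/2$. One that descends from $s_T^\star$ scores at most $\hat p_T-\hat p_t<\hat p_T/2$. $\square$

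### B.2 Proof of Theorem 1

On $\mathcal E_0$ we have $\hat p_t>0$. So $s_t^\star$ is a candidate whenever $s_{t-1}^\star$ is in the beam.

**Case 1: $N\ge2bVTH$.** Work on $\mathcal E_0\cap\mathcal E_1$. By Lemma 1, at any depth $t\le T$, every candidate with at least half the best score is reliable. By Lemma 3(a) and induction on $t$, the unique best candidate is $s_t^\star$. The same two lemmas show that every other candidate at depth $T$ scores less than $\hat p_T/2$. Lemma 3(b) then keeps the optimal prefix first at all later depths.

**Case 2: $N\ge128G\ell^2/(\kappa^4b\delta)$.** Summing over depth-$t$ nodes of positive mass, define
$$D_t=\sum_s\frac{(\hat P(s)-P(s))^2}{P(s)}=\sum_s\frac{\hat P(s)^2}{P(s)}-1.$$
At each node, the binomial variance formula gives
$$\mathbb E\sum_{a:\,P(a\mid s)>0}\frac{\hat P(a\mid s)^2}{P(a\mid s)}\le1+\frac{V-1}N.$$
By independence across depths,
$$\mathbb ED_t\le e^{t(V-1)/N}-1\le\frac{t(V-1)}N\,e^{\kappa t/(2\ell)},$$
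where we used $e^x-1\le xe^x$ and $N\ge2V\ell/\kappa$.

Suppose $\mathcal E_0$ holds and the optimal prefix is first lost at depth $t$. Then $b$ competitors score at least $(1-\kappa/4)p_t$. Each has mass at most $e^{-\kappa t}p_t\le(1-3\kappa/4)p_t$. Since $p_t\ge1/G_t$,
$$D_t\ge b\,\frac{(\kappa p_t/2)^2}{e^{-\kappa t}p_t}\ge\frac{b\kappa^2e^{\kappa t}}{4G_t}.$$
Lemma 2(b) and $G_t\le G$ give
$$\xi_tG_t\le e^\kappa G\min\{1,\xi_t\}\le e^\kappa G\,\xi_t^{1/\ell}\le4Ge^{-\kappa t/\ell}.$$
Markov's inequality and a sum over depths now yield
$$\Pr(\text{failure},\mathcal E_0)\le\frac{16G}{\kappa^2bN}\sum_{t\ge1}te^{-\kappa t/(2\ell)}\le\frac{64G\ell^2}{\kappa^4bN}\le\frac\delta2.$$
Here we used $\sum_{t\ge1}te^{-xt}=1/(4\sinh^2(x/2))\le x^{-2}$. Adding $\Pr(\mathcal E_0^c)$ completes the proof. $\square$

## Appendix C. Lower Bound: Proof of Theorem 2

We first handle very small $N$ with the extremal instance. If $N=1$, the algorithm succeeds with probability at most $1/G_2\le4/9$. If $N\le C/2$, it draws the first optimal token with probability at most $N/C\le1/2$. We may therefore assume that $N\ge2$ and $N>C/2$.

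### C.1 Parameters

Write $X\lesssim Y$ if $X\le(C/\kappa)^{O(1)}Y$, with an absolute exponent that does not depend on $\alpha$. Since $C/\kappa\ge4.5$, this notation absorbs numerical constants.

Let $m=\lceil C\rceil$, so that $2\le m\le\min\{V,2N\}$. Let $d$ be the least integer with $M:=m^d\ge(10^9/\kappa)^5$. Set
$$h=d+2,\qquad J=m^{h+1},\qquad R=\lceil7\log G\rceil,\qquad L_0=T+R,$$
$$q=\frac{e^{-\kappa T}}{6000N},\qquad \mu=\frac{8J}{b},\qquad \sigma=\frac1{40MN}.$$
Then $m,M,J\lesssim1$. Also $T,\log G,L_0\lesssim\ell$, because $\log G\le T\log C+1/4$.

The hypotheses imply $G\ge Kb\ell$ and $\sigma\ge Kb\ell/(40MG)$. For a sufficiently large absolute $\alpha$, we therefore have
$$L_0\le L,\qquad \mu\le1,\qquad 80M\le b,\qquad G>2J,\qquad \sigma>\frac{200\,RbmJ}{G}. \tag{3}$$
Since $G\le e^{1/4}m^T$, the fourth inequality gives $T>h$. We will show that the optimal prefix is lost by depth $L_0$.

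### C.2 The Instance

Nodes of mass zero are never drawn, and we ignore them.

**The optimal path.** Set $p_t=2/3$ for $1\le t\le h$. Set $p_t=p_{t-1}/g_t$ for $h<t\le T$, and $p_t=p_T$ for $t>T$. Assumption 1 holds. For $h\le t\le T$ we have $p_t=\frac23G_h/G_t$, and $\frac32\le G_h\le m^h$. Hence
$$G_t\le m^h/p_t\quad(h\le t\le T),\qquad 1/G\le p_T\le J/G. \tag{4}$$

**Planting the seeds.** The root has one other child $w$, of mass $1/3$. Below $w$ is a uniform $m$-ary tree of height $d$. Its $M$ leaves are the *launch nodes*. Each launch node has $V-1$ children of conditional probability $q$, which are the *seeds*. One *main child* takes the remaining probability, which exceeds $1/2$ by (2).

Seeds and main children lie at depth $h$. Every competitor of depth $t\le h$ has mass at most $\frac13e^{-\kappa(t-2)}\le c_t$, because $m\ge e^\kappa$ and $e^{2\kappa}\le2$.

**The seed trees.** All depth-$t$ descendants of seeds have the same mass $z_t$, starting from $z_h=q/(3M)$. Put $\theta_t=e^{-\kappa T}p_t$, and note that $z_h\le\theta_h$. At step $t$ with $h<t\le T$, every such node splits uniformly into $\lceil z_{t-1}/\theta_t\rceil$ children. At later steps it splits uniformly into $m$ children.

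By induction, for $h<t\le T$ we have $z_t\le\theta_t\le c_t$, and the number of children is at most $\lceil g_t\rceil\le m$. After depth $T$, the cap holds because $m\ge e^\kappa$. A split into two or more children at a step $t\le T$ leaves $z_t>\theta_t/2$, and $\theta_t$ is nonincreasing. Therefore
$$\text{for }h\le t\le T,\quad\text{either }z_t=z_h\text{ or }z_t>\theta_t/2. \tag{5}$$

**The bulk.** The remaining competitors of depth at least $h$ are *bulk nodes*. Let $s$ be an optimal or bulk node of depth $t-1\ge h$. Its *spare mass* is $p_{t-1}-p_t$ if it is optimal and $P(s)$ otherwise.

- If $P(s)>\mu$, call $s$ *large*. Divide its spare mass equally among $\lceil(\text{spare mass})/c_t\rceil$ nonoptimal children.
- If $P(s)\le\mu$, call $s$ *small*. Divide its spare mass equally among all its nonoptimal children.

By induction, a bulk node needs at most $\lceil c_{t-1}/c_t\rceil\le\lceil e^\kappa C\rceil\le\min\{V,2m\}$ children to meet the cap. An optimal node needs $n_t=\lceil(g_t-1)e^{\kappa t}\rceil\le V-1$ nonoptimal children if $t\le T$, and none afterwards. Both rules are therefore feasible, and Assumption 2 holds.

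If $s_{t-1}^\star$ is large and $t\le T$, then Lemma 2(c) and (4) give $n_t\le3J/\mu$. Also $\xi_T\ge\kappa/12$ by (2), so $1-1/g_t\ge\kappa/13$. Each nonoptimal edge from a large optimal node thus has probability at least
$$q_0=\frac{\kappa}{13\min\{V,\ 3J/\mu\}}. \tag{6}$$

### C.3 Good Events

A node that splits uniformly into $m$ children satisfies
$$\mathbb E\sum_a\hat P(a\mid s)^2=\frac1m+\frac{1-1/m}{N}\le\min\Big\{\frac34,\frac3m\Big\}\le m^{-1/5}. \tag{7}$$

**Step 1: some seed scores at least $\sigma$, with probability at least $5/9-1/100$.**

First, $\Pr(\hat P(w)\ge1/20)\ge5/9$. For $2\le N\le20$, one draw of $w$ suffices. For $N>20$, Chebyshev's inequality bounds the complementary probability by $3/N$.

For a launch node $u$, let $f_u$ be the product of the frequencies from $w$ to $u$. These numbers sum to one. By (7) and Markov's inequality, $\sum_uf_u^2\le200M^{-1/5}$ except with probability $1/200$. The launch nodes with $f_u\ge1/(2M)$ carry at least half of $\sum_uf_u$. By Cauchy–Schwarz, there are then at least $M^{1/5}/800$ of them.

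Independently, each of these nodes draws no seed with probability at most $e^{-N(V-1)q}\le e^{-\kappa/72000}$. By the choice of $M$, the probability that none of them draws a seed is less than $1/200$. When all these events hold, a drawn seed scores at least $\frac1{20}\cdot\frac1{2M}\cdot\frac1N=\sigma$.

**Step 2: at every depth up to $L_0$, at most $b$ nodes score $\sigma$ or more, except with probability $2/100$.**

If $N\le b/(40M)$, this is automatic, since the scores at each depth sum to one. Assume that $N>b/(40M)$.

The expected total score of the seeds is $(V-1)q/3\le1/(100N)$. Except with probability $1/100$, their total score is at most $1/N$. The seed trees then contribute at most $40M\le b/2$ nodes of score at least $\sigma$ at any depth.

Define the *skeleton* to consist of the optimal path, all non-seed nodes of depth at most $h$, and all children of large nodes. It has at most $M+1\le b/2$ nodes at each depth up to $h$. Each depth has at most $1/\mu$ large nodes. So at each later depth the size of the skeleton is at most
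$$1+\frac{2m}\mu+\frac{3J}\mu\le\frac{4J}\mu=\frac b2.$$

Call a nonoptimal child of a small skeleton node an *exit*. Every node outside the skeleton and the seed trees is an exit or descends from one. Scores never increase along a path. It therefore suffices to show that all exits of depth at most $L_0$ score less than $\sigma$. There are at most $L_0bV$ of them.

Let $k=\lceil\log(100L_0bV)\rceil$. Since $b\le G$, we have $k\lesssim\ell$. Since $N>K\ell^2/(40M)$, we have $N\ge2mkL_0$ for large $\alpha$.

Fix an exit $s$. Its parent has mass at most $\mu$, and its last edge has probability at most $2/V$. Every earlier edge has probability at least $1/(2m)$, except possibly one edge covered by (6). Apply Lemma 5 to each edge. By independence along the path,
$$\begin{aligned}
\|\hat P(s)\|_k&\le\mu\Big(1+\frac{2mk}N\Big)^{L_0}\Big(1+\frac{k}{Nq_0}\Big)\Big(\frac2V+\frac kN\Big)\\
&\le\frac eN\Big(\frac{2\mu N}V+\mu k+\frac{2\mu k}{Vq_0}+\frac{\mu k^2}{Nq_0}\Big)\\
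&\le\frac eN\Big(\frac{16JN}{bV}+\frac{8Jk}b+\frac{208Jk}{\kappa b}+\frac{39Jk^2}{\kappa N}\Big).
\end{aligned}$$
Each term in the last bracket is $\lesssim1/K$. For the first, use $N\le bV/K$. For the others, use $b\ge K\ell^2$ and $N>b/(40M)$.

Thus $\|\hat P(s)\|_k\le\sigma/e$ for large $\alpha$. Markov's inequality gives $\Pr(\hat P(s)\ge\sigma)\le e^{-k}$. A union bound over the exits costs at most $1/100$.

**Step 3: $\hat p_t<100p_t$ for all $t$, except with probability $1/100$.**

This is the maximal inequality for the nonnegative martingale $\hat p_t/p_t$.

**Step 4: no depth-$L_0$ descendant of a seed scores $100p_T$ or more, except with probability $1/100$.**

Apply (7) to the $R$ steps after depth $T$. The expected sum of the squared scores of these nodes is at most $(3/4)^R\le G^{-2}\le p_T^2$. Markov's inequality gives the claim.

All four conclusions hold together with probability at least $5/9-5/100>1/2$.

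### C.4 The Optimal Prefix Is Discarded

Assume the four conclusions. Suppose, for a contradiction, that $s_t^\star\in\mathcal B_t$ for all $t\le L_0$.

Call a depth-$t$ node *safe* if it scores at least $\min\{\sigma,100p_t\}$. Every safe candidate is kept. If it scores at least $\sigma$, this follows from Step 2. Otherwise, by Step 3, it outscores the optimal prefix, which is kept. Hence a node is in the beam whenever it and all its ancestors are safe.

Let $v$ be the seed from Step 1. It and its ancestors are safe. Call a node $s$ in its tree, of depth at most $T$, *good* if every node $s'$ on the path from $v$ to $s$ satisfies
$$\frac{\hat P(s')}{\hat P(v)}\ge\frac12\cdot\frac{P(s')}{P(v)}.$$
The nodes where this inequality first fails have disjoint subtrees. Their total mass is at most $P(v)$, so their total score is at most $\hat P(v)/2$. The good nodes at depth $T$ therefore have total score at least $\sigma/2$.

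Every good node $s$ is safe. Let $t$ be its depth. If $z_t=z_h$, the path from $v$ has not branched, and $\hat P(s)=\hat P(v)\ge\sigma$. Otherwise, (5) gives
$$\hat P(s)\ge\frac{\sigma z_t}{2z_h}>\frac{\sigma\theta_t}{4z_h}=112.5\,p_t.$$
By (3) and (4), $\sigma>100p_T$. So all good nodes at depth $T$ score at least $100p_T$.

Let $W_T$ be the set of these nodes. For $T<t\le L_0$, let $W_t$ consist of the children of members of $W_{t-1}$ that score at least $100p_T$. All these nodes and their ancestors are safe. Hence $W_t\subseteq\mathcal B_t$ and $|W_t|\le b$.

In passing from $W_{t-1}$ to $W_t$, at most $bm$ children are dropped, each of score less than $100p_T$. By Step 4, $W_{L_0}$ is empty. Therefore
$$\frac\sigma2\le\sum_{s\in W_T}\hat P(s)\le100\,Rbm\,p_T\le\frac{100\,RbmJ}{G}.$$
This contradicts (3). $\square$

## Appendix D. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Take $\delta=1/4$ in Theorem 1. For $b\le G$ we have $H=\widetilde O(1)$. For $b>G$, use the second term of the minimum. This gives, for every $b$,
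$$N^\star(b)=\widetilde O\big(V+\min\{bV,G/b\}\big).$$
If $b\le G/V$, the minimum is at least $V$, and Theorem 2 gives the matching lower bound.

The proof of Lemma 2 also gives $G\ge1+\xi_1\ge e^{-\kappa}V$. So the displayed bound is always $\widetilde O(\sqrt{VG})$. For the matching lower bound, apply Theorem 2 with $b=\lceil\max\{\sqrt{G/V},K\ell^2\}\rceil$. $\square$

*Proof of Corollary 2.* For small $\kappa$, (1) holds and $1+e^{-3\kappa}\le2e^{-\kappa}$. Hence $g_t=1+e^{-\kappa t}$ for all $t\ge3$. A Riemann sum gives
$$\kappa\log G\longrightarrow\int_0^\infty\log(1+e^{-u})\,du=\sum_{j\ge1}\frac{(-1)^{j+1}}{j^2}=\frac{\pi^2}{12}.$$
Now apply Corollary 1, whose hidden factors are polynomial in $1/\kappa$. $\square$

## Appendix E. Proof of Theorem 3

**Part (i).** Work on $\mathcal E_0\cap\mathcal E_1$. At every node, the largest count is at least $N/V$. A token that passes the filter therefore has count at least $\gamma N/V\ge H$, so every candidate is reliable.

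By Lemma 3, every competing candidate at every depth $t$ scores less than $\hat p_t$. If $s_{t-1}^\star$ is in the beam, its most frequent child is a candidate and scores at least $\hat p_t$. That child must be $s_t^\star$, and it is ranked first. Induction on $t$ proves the claim.

**Part (ii): the instance.** Let $n=\lceil\log(80bN)/\log C\rceil$ and $L=n+2$. Set $p_1=p_2=2/3$, and $p_t=(80bN)^{-1/n}p_{t-1}$ for $3\le t\le L$. Then Assumption 1 holds and $p_L=1/(120bN)$. The rest of the policy is as follows.

- The root has one other child $w$, of mass $1/3$. The token after $w$ is uniform on the vocabulary.
- At steps $t\ge3$, the mass that leaves the optimal path is divided equally among the other $V-1$ tokens.
- Competitors at depths $2,\dots,L-2$ have a single child. Competitors at depth $L-1$ have $b$ equally likely children.

The hypotheses ensure that $V\ge\max\{b,3\}$. Assumption 2 holds at depth one because $e^\kappa\le2$. Every deeper competitor has mass at most $1/V$, and
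$$\frac1{c_t}\le\frac{e^{\kappa L}}{p_L}\le120e\,bN\,(80bN)^{1/\rho}\le(330bN)^{1+1/\rho}\le V.$$
So Assumption 2 holds at all depths.

**Part (ii): failure.** Since $N\ge200\log4$, Hoeffding's inequality gives $\hat P(w)\ge1/4$ except with probability $e^{-N/72}<0.03$. On this event $w$ passes the filter, because $\gamma\le1/3$, and it is kept. Its most frequent child is a candidate of score at least $1/(4N)$.

Since $b\ge2$, whenever a competitor is a candidate, the beam keeps a competitor with at least the same score. An only child passes the filter and has its parent's score. By induction, $\mathcal B_{L-1}$ contains a competitor $u$ of score at least $1/(4N)$.

Choose $u$ before its histogram is revealed. By the Chernoff bound, all $b$ of its frequencies lie in $[1/(2b),3/(2b)]$, except with probability $2be^{-N/(12b)}<0.001$. Its $b$ children then all pass the filter and score at least $1/(8bN)$.

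By Markov's inequality, $\hat p_L<1/(8bN)$ except with probability $1/15$. When all three events hold, $b$ candidates outscore $y^\star$. The three exceptional probabilities sum to less than $0.1$. $\square$

## Appendix F. Auxiliary Lemmas

The following bounds are standard.

**Lemma 4 (Concentration and maximal inequalities).** *Let $X$ be binomial with $N$ trials, and let $0<\varepsilon\le1$. For every $\nu\ge\mathbb EX$,*
$$\Pr\big(X\ge(1+\varepsilon)\nu\big)\le e^{-\varepsilon^2\nu/3}.$$
*Also,*
$$\Pr\big(X\le(1-\varepsilon)\mathbb EX\big)\le e^{-\varepsilon^2\mathbb EX/2},\qquad \Pr\big(X\le\mathbb EX-\varepsilon N\big)\le e^{-2\varepsilon^2N}.$$
*If $(Z_t)_{t\le L}$ is a nonnegative martingale of mean one, then for every $x>0$,*
$$\Pr\big(\max_tZ_t\ge x\big)\le\frac1x,\qquad \Pr\big(\max_t|Z_t-1|\ge x\big)\le\frac{\operatorname{Var}Z_L}{x^2}.$$

**Lemma 5 (Binomial moments).** *If $X\sim\mathrm{Bin}(N,p)$ and $k\ge1$ is an integer, then $\|X\|_k:=(\mathbb EX^k)^{1/k}\le Np+k-1$.*

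*Proof.* The case $k=1$ is immediate. For $k\ge2$, we have $\mathbb EX^k=Np\,\mathbb E(1+X')^{k-1}$ with $X'\sim\mathrm{Bin}(N-1,p)$. Minkowski's inequality and induction give $\|1+X'\|_{k-1}\le Np+k-1$. Hence $\mathbb EX^k\le Np\,(Np+k-1)^{k-1}$. $\square$
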